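\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Spp}{\mathbb{S}^{n}_{++}}
\newcommand{\GLp}{\mathrm{GL}^{+}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{\huge Steering an Underactuated Linear Stochastic System to a Prescribed Positive Continuous Transition Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a time-invariant linear stochastic system in which control and noise enter through arbitrary channels, and ask which conditional laws of the final state, given the initial one, can be produced by feedback on the current state. We prove that every continuous and strictly positive transition density is attained exactly, over a prescribed horizon and for all initial states at once, if and only if the system is controllable, the noise is not zero, and the state dimension is at least two. The feedback is smooth on the open time interval, the closed loop has a unique strong solution, and the input is bounded along almost every path, although its expected energy need not be finite. With a single input and nondegenerate noise, continuity of the density cannot be weakened to measurability. We also prove that, for a controllable system with nonzero noise, a smooth linear gain can assign independently any state-transition matrix of positive determinant and any positive-definite covariance of the accumulated noise.
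\end{abstract}

\section{Introduction}

The problem of steering the statistics of the linear stochastic system
\begin{equation}
  dX=(AX+Bu)\,dt+B_1\,dw
  \label{eq:sde}
\end{equation}
over a finite horizon $[0,T]$ was taken up in \cite{PartI,PartII}. Here $X(t)\in\R^n$, $u(t)\in\R^m$, the matrices are constant, $w$ is a standard Wiener process, and $Q:=B_1B_1\T$. As in \cite{PartII}, we assume no relation between the channels $B$ and $B_1$. We write $\mathbb S^n$ for the symmetric matrices, $\Spp$ for the positive-definite ones, and $\GLp$ for the $n\times n$ matrices of positive determinant.

Under a linear feedback $u=K(t)X$, the state-transition matrix and the state covariance obey
\begin{align}
  \dot\Phi&=(A+BK)\Phi,\qquad \Phi(0)=I,
  \label{eq:Phi}\\
  \dot\Sigma&=(A+BK)\Sigma+\Sigma(A+BK)\T+Q.
  \label{eq:Sigma}
\end{align}
For a controllable pair $(A,B)$ and any $T>0$, the following two results are known.
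\begin{itemize}
\item[(C)] For any $Q\succeq0$ and $\Sigma_0,\Sigma_T\succ0$, a smooth gain steers \eqref{eq:Sigma} from $\Sigma_0$ to $\Sigma_T$ \cite[Theorem~3]{PartII}, \cite{Addendum}.
\item[(T)] For any $\Phi_T\in\GLp$, a piecewise-smooth gain steers \eqref{eq:Phi} to $\Phi_T$ \cite[Theorem~3]{AG}.
\end{itemize}
In their recent addendum \cite{Addendum}, Chen, Georgiou and Pavon completed the proof of (C), and showed that it also follows, with piecewise-smooth gains, from (T). The second result is the finer one. In the spirit of Brockett's program \cite{Brockett}, it prescribes where \emph{each} initial state goes, and not only the law of the population. It is, however, a statement about noiseless dynamics. When noise is present, the object that records where each state goes is the transition kernel, that is, the law $P(x,\cdot)$ of $X(T)$ given $X(0)=x$. Our purpose is to assign this kernel.

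By a \emph{solution} under a feedback $u=u(t,X)$ we mean an adapted process, continuous on $[0,T]$, that satisfies \eqref{eq:sde} on $(0,T)$. We call $u\in C^\infty((0,T)\times\R^n;\R^m)$ \emph{admissible} if, for every initial state, there is a strong solution, this solution is pathwise unique, and the input $t\mapsto u(t,X(t))$ is almost surely bounded. Such a controller has no memory of $X(0)$ and no source of randomness of its own.

\begin{theorem}
\label{thm:main}
For any $T>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $(A,B)$ is controllable, $Q\neq0$, and $n\geq2$.
\item[(ii)] For every continuous $\kappa:\R^n\times\R^n\to(0,\infty)$ with $\int\kappa(x,y)\,dy=1$ for all $x$, there is an admissible feedback under which, for every initial state $x$, the final state $X(T)$ has density $\kappa(x,\cdot)$.
\end{itemize}
\end{theorem}

Thus, in any dimension $n\geq2$, one input that renders the system controllable and one noise source, acting in an unrelated direction, are enough. The kernel need not be Gaussian, and its mean may reverse orientation. The choice $\kappa(x,y)=\rho_T(y)$ gives a single feedback that takes \emph{every} initial law exactly to a given positive continuous density $\rho_T$, and makes $X(T)$ independent of $X(0)$.

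Two limitations should be kept in mind. As a function of $(t,x)$, the feedback may be unbounded near $t=0$, near $t=T$, and at infinity. Also, the energy $\int_0^T|u|^2dt$ is finite almost surely, but we make no claim about its expectation. At this level of generality none is possible, since $\kappa(x,\cdot)$ need not have a second moment.

Neither limitation is present for the kernels produced by linear gains. These are Gaussian, with mean $\Phi(T)x$ and covariance $N(T)$, where $N$ solves \eqref{eq:Sigma} with $N(0)=0$. Our second result, which joins (C) and (T), identifies all the nondegenerate ones.

\begin{theorem}
\label{thm:gauss}
Let $n\geq1$, $(A,B)$ be controllable, $Q\neq0$, and $T>0$. For any $\Phi_T\in\GLp$ and $N_T\succ0$ there is a gain $K\in C^\infty([0,T])$ with
\[
  \Phi(T)=\Phi_T,\qquad N(T)=N_T.
\]
Finite endpoint jets of $K$ may be prescribed as well.
\end{theorem}

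The reachability of covariances and of state-transition matrices for time-varying systems has been studied by Liu, Zhang and Tsiotras \cite{LT,LZT}, and the numerical steering of a non-Gaussian marginal under channel mismatch in \cite{Bondar}. For noiseless nonlinear systems without drift, Agrachev and Caponigro \cite{AC} proved controllability on the group of diffeomorphisms isotopic to the identity. Closer to our question, De~Bortoli \emph{et al.} \cite{DeBortoli} showed, for a fully actuated diffusion, that the Markovian projection \cite{Gyongy} of a mixture of bridges retains the joint law of the endpoints only when that law is the Schr\"odinger one. They obtain other joint laws by letting the drift remember $X(0)$. On a finite state space our question is the embedding problem for inhomogeneous Markov chains, where positivity is far from sufficient \cite{Goodman}. Owen, Kolchinsky and Wolpert \cite{OKW} lift such obstructions, in the limit, by adding hidden states. In our construction, remote regions of $\R^n$ play a similar role.

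The difficulty specific to \eqref{eq:sde} is that the control may act along a single direction, while the noise acts along others. The noise can then be neither cancelled nor reweighted by Girsanov's theorem, and in a short time particles can only be pushed along parallel lines. We use such pushes to lift a small fraction of the particles out of the population. We then carry them along remote lanes supplied by (T), focus them by means of (C), and return them near prescribed points. An induction, in which each path is rerouted only finitely many times, makes the result exact.

After a short reduction, we record the obstructions in Section~\ref{sec:obstructions} and prove Theorem~\ref{thm:gauss} in Section~\ref{sec:gauss}. Sections~\ref{sec:bypass} and~\ref{sec:induction} complete the proof of Theorem~\ref{thm:main}.

\subsection{Reduction to a nondegenerate prior}

Let $(A,B)$ be controllable. By Heymann's lemma \cite{Hautus} and pole placement, there are a constant gain $K_0$, a vector $v\in\R^m$, and coordinates in which
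\begin{equation}
  A+BK_0=A_n,\qquad Bv=e_n.
  \label{eq:canonical}
\end{equation}
Here $A_n$ is the shift matrix, with ones on the superdiagonal, and $e_n$ is the last basis vector.

\begin{lemma}
\label{lem:prior}
If $(A,B)$ is controllable and $Q\neq0$, then $(A+BK,B_1)$ is controllable for some constant $K$.
\end{lemma}

\begin{proof}
Use the coordinates \eqref{eq:canonical}, and let $d\neq0$ be a column of $B_1$. Further feedback through $Bv$ produces the companion matrix with any distinct real eigenvalues $s_1,\dots,s_n$. Its right eigenvectors are $(1,s_j,\dots,s_j^{n-1})\T$, so the left eigenvector for $s_i$ is the coefficient vector of $\prod_{j\neq i}(s-s_j)$. The inner product of this vector with $d$ is a nontrivial linear combination of the elementary symmetric functions of $(s_j)_{j\neq i}$, and hence a nonzero polynomial. For generic eigenvalues none of these $n$ polynomials vanishes, and the Hautus test applies.
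\end{proof}

A constant linear feedback and a linear change of coordinates do not affect statement (ii). In proving that (i) implies (ii), we may therefore assume that $Bv=e_n$ and
\begin{equation}
  \Gamma(s):=\int_0^se^{rA}Qe^{rA\T}dr\succ0\quad\mbox{for all }s>0.
  \label{eq:Gamma}
\end{equation}

\section{The obstructions}
\label{sec:obstructions}

Because the noise is additive, $X-B_1w$ solves, path by path, an ordinary differential equation that is locally Lipschitz on $(0,T)\times\R^n$. In particular, two solutions with the same noise that meet at some $t\in(0,T)$ coincide on $[0,T]$.

We can now see that (ii) implies (i). If $Q=0$, the unique solution is deterministic and $X(T)$ has no density. If $(A,B)$ is not controllable, there is $c\neq0$ with $c\T e^{tA}B\equiv0$. Then $c\T X(T)$ has mean $c\T e^{TA}x$ whatever the control, which excludes kernels that do not depend on $x$. Finally, if $n=1$, solutions with the same noise remain ordered, which excludes the Gaussian kernel with mean $-x$ and unit variance. In dimension one much more is known to be necessary, namely total positivity \cite{KM}.

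The next proposition shows that neither of the two hypotheses on $\kappa$ can simply be omitted.

\begin{proposition}
\label{prop:obstruction}
Let $Q\succ0$, and let $P$ be the kernel of an admissible feedback. Write $Pg(x)=\int g(y)P(x,dy)$.
\begin{itemize}
\item[(a)] All the laws $P(x,\cdot)$ have the same null sets.
\item[(b)] If $B=b$ is a single column, then for every bounded Borel function $g$ and every $x$, the function $\alpha\mapsto Pg(x+\alpha b)$ has one-sided limits everywhere.
\end{itemize}
\end{proposition}

\begin{proof}
For $0<t<T$, let $H(t,z)$ be the expectation of $g(X(T))$ when the closed loop starts from $z$ at time $t$. Paths that fail to extend continuously to $T$ are counted as zero. Then $Pg(x)=\E H(t,X(t))$. Since $Q\succ0$ and the drift is locally bounded on $(0,T)\times\R^n$, localization and Girsanov's theorem give two standard facts: $H(t,\cdot)$ is continuous, and the law of $X(t)$ is equivalent to Lebesgue measure. The second gives (a), upon taking for $g$ an indicator function.

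For (b), let $\alpha_1,\alpha_2,\dots$ converge monotonically to $\alpha_\infty$, and let $X^i$ start from $x+\alpha_ib$, for $1\le i\le\infty$. Choose an open ball containing all these points, and a bounded smooth vector field $a$ with $a(z)=Az$ on the ball. For each $i$, change the measure so that
\[
  \tilde w(t):=w(t)+\int_0^tB_1\T Q^{-1}a(X^i)\,ds
\]
is a Wiener process. Up to time $t$, the change is $O(\sqrt t)$ in total variation, uniformly in $i$. Realize the new laws on one probability space with a common $\tilde w$, by taking the $X^i$ conditionally independent given $\tilde w$.

Inside the ball, $dX^i=b\,u(t,X^i)\,dt+B_1d\tilde w$. Hence the differences of the $X^i$ remain parallel to $b$, and cannot change sign. Until the first time $\sigma>0$ at which $X^1$ or $X^\infty$ leaves the ball, all the $X^i$ thus lie, in order, on the segment between these two. On $\{\sigma>t\}$ the sequence $X^i(t)$ converges, and so does $H(t,X^i(t))$. Consequently, the upper and lower limits of $Pg(x+\alpha_ib)$ differ by at most $2\|g\|_\infty\Pr(\sigma\le t)+O(\sqrt t)$. Let $t\to0$.
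\end{proof}

For example, let $F\subset\R$ be a Borel set such that both $F$ and its complement have positive measure in every interval. Let $\kappa(x,\cdot)$ be one Gaussian density when $b\T x\in F$, and a different one otherwise. By (b) and Fubini's theorem, a single-input system with $Q\succ0$ cannot attain this positive kernel, even for almost every $x$.

\section{The Gaussian case}
\label{sec:gauss}

In this section $(A,B)$ is controllable and, until the last step, gains are piecewise continuous. It is convenient to refer the noise to the initial time, by setting $\Psi:=\Phi^{-1}$ and $G:=\Psi N\Psi\T$. Then
\begin{equation}
  \dot\Psi=-\Psi(A+BK),\qquad \dot G=\Psi Q\Psi\T,
  \label{eq:PsiG}
\end{equation}
with $\Psi(0)=I$ and $G(0)=0$. We first show that any transition matrix can be produced while letting in arbitrarily little noise, whatever its direction. This is a finite-horizon relative of almost disturbance decoupling \cite{Willems}.

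\begin{lemma}
\label{lem:quiet}
For any $\tau,\epsilon>0$ and $\Psi_*\in\GLp$, there is a gain on $[0,\tau]$ with $\Psi(\tau)=\Psi_*$ and $\int_0^\tau\|\Psi\|^2dt<\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:canonical}, it suffices to treat $(A,B)=(A_n,e_n)$. Call a \emph{path} any $\GLp$-valued solution of the first equation in \eqref{eq:PsiG}, for some gain. Left multiplication by a constant matrix in $\GLp$ takes paths to paths. So, by (T), any two matrices in $\GLp$ are joined by a path of any given duration. Let
\[
  \Delta:=\operatorname{diag}(1,2^{-1},\dots,2^{1-n}).
\]
Since $2\Delta^{-1}A_n\Delta=A_n$ and $\Delta^{-1}e_n$ is parallel to $e_n$, the function $\Psi(2t)\Delta$ is a path whenever $\Psi(t)$ is.

Put $\sigma=\tau/6$, and fix a path $\Psi^-$ from $I$ to $\Delta$ of duration $\sigma$. Concatenating $\Psi^-(2^it)\Delta^i$ for $i=0,\dots,k-1$ gives a path from $I$ to $\Delta^k$, of duration $2\sigma(1-2^{-k})$. As $\|\Delta\|=1$, its norm is bounded independently of $k$. In the same way we obtain a path from $\Delta^k$ back to $I$, with the same duration and a bound independent of $k$.

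Next, apply (C) on $[0,\sigma]$ with noise intensity $I$ and endpoint covariances $I$ and $\delta I$. The closed-loop transition matrix $\Phi(\sigma,t)$, from time $t$ to time $\sigma$, satisfies
\[
  \Phi(\sigma,0)\Phi(\sigma,0)\T+\int_0^\sigma\Phi(\sigma,t)\Phi(\sigma,t)\T dt=\delta I.
\]
Hence $t\mapsto\Psi_*\Phi(\sigma,t)$ is a path from some $\Psi_2$ to $\Psi_*$, for which both $\|\Psi_2\|^2$ and $\int\|\Psi\|^2dt$ are $O(\delta)$. Applying (C) to $(-A,-B)$ and reversing time gives, likewise, a path of duration $\sigma$ from $I$ to some $\Psi_1$, for which $\|\Psi_1\|^2$ and $\int\|\Psi\|^2dt$ are $O(\delta)$.

Finally, let $\Psi^0$ be a path from $\Psi_1$ to $\Psi_2$ of duration $4\sigma$; it does not depend on $k$. Follow the route
\[
  I\to\Psi_1\to\Psi_1\Delta^k\to\Psi_2\Delta^k\to\Psi_2\to\Psi_*,
\]
using $\Psi^0(2^kt)\Delta^k$ on the middle leg, and the two bounded paths, multiplied on the left by $\Psi_1$ and $\Psi_2$, on the adjacent legs. The total duration is $6\sigma=\tau$. The middle leg contributes at most $2^{-k}\int\|\Psi^0\|^2dt$ to the integral, and the others contribute $O(\delta)$, uniformly in $k$. Choose $\delta$ small, and then $k$ large.
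\end{proof}

To pass from approximate to exact steering we insert a segment along which the linearized dynamics are controllable, as is customary in geometric control \cite{Jurdjevic}.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\mathcal A_\tau$ be the set of pairs $(\Psi(\tau),G(\tau))$ attainable in \eqref{eq:PsiG}. Concatenation of gains corresponds to the group law
\[
  (\Psi_1,G_1)(\Psi_2,G_2)=(\Psi_1\Psi_2,\;G_1+\Psi_1G_2\Psi_1\T)
\]
on $\GLp\times\mathbb S^n$. Our target is $\gamma=(\Phi_T^{-1},G_T)$, where $G_T=\Phi_T^{-1}N_T\Phi_T^{-\mathsf T}\succ0$.

Let $d\neq0$ lie in the range of $Q$. By (T), in any time $\tau$ we can take $\Psi$ from $I$ back to $I$ through matrices $S_1,\dots,S_n$ such that the vectors $S_id$ span $\R^n$. This loop produces an element $(I,G_0)\in\mathcal A_\tau$ with $G_0\succ0$. Now,
\[
  (S,0)(I,G_0)(S^{-1}\Psi,0)=(\Psi,SG_0S\T),
\]
and by Lemma~\ref{lem:quiet} the outer factors lie in the closure of $\mathcal A_\tau$. As $\tau$ is arbitrary, the closure of every $\mathcal A_\tau$ contains $\GLp\times\Spp$.

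Set $\tau=T/4$ and traverse the loop twice. We claim that the endpoint map $K\mapsto(\Psi(2\tau),G(2\tau))$, which is $C^1$ on $L^1$, has a surjective derivative at this gain. A variation $\delta K$ gives
\[
  \delta\Psi=-Y\Psi,\qquad Y(t)=\int_0^t\Psi B\,\delta K\,\Psi^{-1}ds,
\]
and $\delta\dot G=-Y\dot G-\dot GY\T$. A covector annihilating all variations therefore amounts to a matrix $\Lambda$ and a symmetric matrix $\Pi$ such that
\[
  \tr\bigl(\Lambda Y(2\tau)\bigr)+\int_0^{2\tau}\tr(\dot G\,\Pi Y)\,dt=0
\]
for all $\delta K$. By Fubini's theorem, this means that
\[
  \bigl[\Lambda+(G(2\tau)-G(t))\Pi\bigr]\Psi(t)B=0,\qquad 0\le t\le2\tau.
\]
We have $\Psi(t+\tau)=\Psi(t)$ and $G(t+\tau)=G(t)+G_0$, so subtraction gives $G_0\Pi\Psi(t)B=0$ on $[0,\tau]$. The columns of the matrices $\Psi(t)B$ span $\R^n$, because feedback preserves controllability. Thus $\Pi=0$, and then $\Lambda=0$, as claimed. It follows that every point in a neighborhood $\mathcal O$ of $\gamma_0:=(I,2G_0)$ is attained in time $2\tau$ by a gain at which the derivative is surjective.

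Choose $\gamma_1\in\mathcal A_\tau$ close to $(\eta I,0)$, with $\eta>0$ small, so that the second component of $\gamma_1\gamma_0$ is $\prec G_T$. Then $(\gamma_1\gamma_0)^{-1}\gamma\in\GLp\times\Spp$. Choose $\gamma_2\in\mathcal A_\tau$ so close to this element that $\gamma_1^{-1}\gamma\gamma_2^{-1}\in\mathcal O$. Concatenation gives a gain $K^\circ$ on $[0,T]$ that attains $\gamma$, and at which the endpoint map has a surjective derivative.

Finitely many directions in $C_c^\infty(0,T)$ suffice for this surjectivity. By the implicit function theorem, any gain sufficiently close to $K^\circ$ in $L^1$ can be corrected along these directions so as to attain $\gamma$. Smooth gains with prescribed endpoint jets are dense in $L^1$, and the correction does not alter the jets.
\end{proof}

\section{The bypass construction}
\label{sec:bypass}

From now on we assume (i), together with $Bv=e_n$ and \eqref{eq:Gamma}. Let $D_L:=(-L,L)^n$, and let $C_0$ denote the continuous functions on $\R^n$ that vanish at infinity.

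We call a feedback $u$ \emph{simple} on $(t_0,t_1)$ if it is smooth with compact support in $(t_0,t_1)\times\R^n$, and we refer to the corresponding solution as the $u$-trajectory. A trajectory \emph{meets} a subset of space-time if its graph does. If the $u$-trajectory does not meet $\supp(u'-u)$, then it is also the $u'$-trajectory.

The following proposition diverts a prescribed fraction of the particles through an arbitrary kernel. In the limit, the remaining particles are left untouched.

\begin{proposition}
\label{prop:bypass}
Let $u$ be simple on $(t_0,t_1)$, with kernel $P$ from $t_0$ to $t_1$. Let $M$ be a Markov kernel on $\R^n$, and let $\mathcal C\subset(t_0,t_1)\times\R^n$ be compact. Given an integer $L\ge1$ and $\theta\in[0,1]$, let $\vartheta=\theta$ on $D_L$ and $\vartheta=1$ elsewhere. Then there are simple feedbacks $u_k$ on $(t_0,t_1)$, equal to $u$ on $\mathcal C$, such that
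\begin{align}
  \int f\,P_kg\,dz&\to\int f\,\{(1-\vartheta)Pg+\vartheta Mg\}\,dz,
  \label{eq:weak}\\
  \Bigl(\int f\,(h_k-\vartheta)\,dz\Bigr)_+&\to0
  \label{eq:touch}
\end{align}
for all $0\le f\in L^1$ and $g\in C_0$. Here $P_k$ is the kernel of $u_k$, and $h_k(z)$ is the probability that the $u$-trajectory from $(t_0,z)$ meets $\supp(u_k-u)$. The convergence is uniform over norm-compact sets of $f$ and $g$.
\end{proposition}

\begin{proof}
The last assertion follows from the others by equicontinuity.

\emph{Step 1: Selection.} For $k>L$ a power of two, divide $D_k$ into open cubical cells $E$ of side $1/k$. A \emph{column} consists of all the cells with the same projection along $e_n$. Mark each column with probability $\theta$, and draw for each cell a point $y_E$ from the average of $M(z,\cdot)$ over $z\in E$, all these choices being independent. Call a cell \emph{passive} if it lies in $D_L$ and its column is unmarked, and \emph{active} otherwise. Let $a_k$ be the indicator of the union of the active cells, and let $y_k=y_E$ on $E$.

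Let $f$ be continuous with compact support, and let $g\in C_0$ or $g\equiv1$. The mean of $\int fa_k\,g(y_k)\,dz$ tends to $\int f\vartheta Mg\,dz$, since $\vartheta$ is constant on each cell. This integral is a sum over columns of $O(k^{n-1})$ independent terms, each of size $O(k^{1-n})$. Its variance is thus $O(k^{1-n})$, which is summable over powers of two because $n\ge2$. Hence
\begin{equation}
  \int fa_k\,g(y_k)\,dz\to\int f\vartheta\,Mg\,dz
  \label{eq:LLN}
\end{equation}
almost surely. By separability, we can fix the choices so that \eqref{eq:LLN} holds for all $f\in L^1$ and all such $g$. (This elimination of randomization is in the spirit of \cite{DWW}.) Moving each $y_E$ by less than $1/k$, we may further assume that, for each $k$, these points have distinct projections along $e_n$.

Now fix $k$, and set $\eta=1/k$. We shall construct a simple feedback $u'$, equal to $u$ on $\mathcal C$, and a set $Z$ of measure less than $\eta$, such that for each $z\in D_k\setminus Z$ the following holds with probability at least $1-\eta$.
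\begin{itemize}
\item[(A)] If $z$ is in an active cell $E$, the $u'$-trajectory from $z$ ends within $\eta$ of $y_E$.
\item[(P)] If $z$ is in a passive cell, the $u$-trajectory from $z$ does not meet $\supp(u'-u)$.
\end{itemize}
This will suffice. Indeed, with $u_k=u'$ we then have, uniformly on $D_k\setminus Z$,
\[
  P_kg=(1-a_k)Pg+a_k\,g(y_k)+o(1),\qquad h_k\le a_k+\eta,
\]
and \eqref{eq:weak}, \eqref{eq:touch} follow from \eqref{eq:LLN}.

\emph{Step 2: Choice of parameters.} In each cell take concentric closed cubes $E''\subset\operatorname{int}E'$ and $E'\subset E$, such that $Z:=D_k\setminus\bigcup E''$ has measure less than $\eta$. Give the passive cells the label $\phi_E=0$, and the active cells distinct nonzero integer labels $\phi_E$, in such a way that the labels are nondecreasing along each column in the direction $e_n$. This is possible because the passive cells of a column are consecutive.

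Let $W_E$ be the cylinder of radius $2\rho$ about the line $y_E+\R e_n$. Since $u$ vanishes near $t_1$, each $P(z,\cdot)$ is a mixture of Gaussian laws with one fixed nonsingular covariance. Thus $P(z,W_E)=O(\rho^{n-1})$ uniformly in $z$. Choose $\rho\in(0,\eta)$ so that these cylinders are disjoint and
\begin{equation}
  P\Bigl(z,\bigcup_EW_E\Bigr)<\eta/3\quad\mbox{for all }z.
  \label{eq:cylinders}
\end{equation}

For each active cell, take a smooth trajectory $\bar x_E$ of the noiseless system from $0$ to $y_E$, with smooth input $\bar u_E$. Let $K$ be a gain, provided by (C), that steers the covariance from $I$ to $\epsilon I$ over $[t_0,t_1]$. Set
\[
  \alpha_E(t,\xi):=\bar u_E(t)+K(t)(\xi-\bar x_E(t)),
\]
and let $\xi_E$ be the solution of \eqref{eq:sde} from $(t_0,z)$ under this affine feedback. Then $\E|\xi_E(t_1)-y_E|^2\le\epsilon(|z|^2+n)$. Choose $\epsilon$ so that
\begin{equation}
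  \Pr\bigl(|\xi_E(t_1)-y_E|\ge\rho/4\bigr)<\eta/3\quad\mbox{for }z\in D_k.
  \label{eq:focus}
\end{equation}

The laws of the $\xi_E$ and of the $u$-trajectories, for $z\in D_k$, form a tight family on path space. Choose $R$ so that each of these processes leaves the ball $\{|x|<R\}$ with probability less than $\eta/3$. We also require this ball to contain $D_k$, the $\rho$-neighborhoods of the $y_E$, and the spatial projections of $\mathcal C$ and $\supp u$.

Lastly, Theorem~\ref{thm:gauss} gives a smooth gain on $[t_0,t_1]$ whose transition matrix $\Phi$ returns to $I$. Then $\lambda:=\Phi e_n$ never vanishes, and for a smooth input $\nu$,
\[
  \dot\lambda=A\lambda+B\nu,\qquad\lambda(t_0)=\lambda(t_1)=e_n.
\]
Choose $C>0$ with $C\min|\lambda|>4R$.

\emph{Step 3: The lanes.} All of the above being fixed, let $\tau>0$ be small. We refer to $[t_0,t_0+\tau]$, $(t_0+\tau,t_1-\tau)$ and $[t_1-\tau,t_1]$ as the first, middle and last phases. Take $\chi\in C_c^\infty(t_0,t_1)$ with $0\le\chi\le1$ and $\chi=1$ in the middle phase. Take a smooth $\lambda_\tau$ that equals $e_n$ in the first and last phases and tends uniformly to $\lambda$ as $\tau\to0$. Set
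\[
  \ell:=C\chi\lambda_\tau,\qquad\nu_\tau:=C(\chi\nu+\dot\chi v),
\]
and consider the defect $r(t):=\ell(t)-\int_{t_0}^t(A\ell+B\nu_\tau)\,ds$. Since $\chi\lambda_\tau=\lambda_\tau+(\chi-1)e_n$ and $Bv=e_n$,
\[
  \frac{r}{C}=\lambda_\tau-\lambda+\int_{t_0}^t\{A(\lambda-\chi\lambda_\tau)+(1-\chi)B\nu\}\,ds.
\]
Thus $r\to0$ uniformly as $\tau\to0$.

For an active cell $E$, define
\[
  O_E(t):=\begin{cases}
  E,&\mbox{in the first phase},\\
  \{|\xi|<2R\},&\mbox{in the middle phase},\\
  \{|\xi-y_E|<\rho\},&\mbox{in the last phase}.
  \end{cases}
\]
The set $O_E:=\{(t,\xi):\xi\in O_E(t)\}$ is open in $[t_0,t_1]\times\R^n$. The \emph{lane} of $E$ is the set of $(t,x)$ with $x-\phi_E\ell(t)\in O_E(t)$.

For small $\tau$ the lanes are pairwise disjoint. In the first phase, each cell is translated along $e_n$ by $C\chi\phi_E$, and of two cells in a column the upper one is translated at least as far upward. For the same reason, the lanes avoid the passive cells during that phase. In the middle phase $|\ell|>4R$, so the lanes avoid one another and the ball $\{|x|<R\}$. In the last phase, the lane of $E$ lies within distance $\rho$ of the axis of $W_E$. Moreover, for small $\tau$ the compact set $\mathcal C\cup\supp u$ lies in the middle phase, and so it meets no lane.

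Let $H_E\subset O_E$ be the union of the three compact sets
\begin{gather*}
  [t_0,t_0+2\tau]\times E',\qquad
  [t_0+2\tau,t_1-2\tau]\times\{|\xi|\le\tfrac32R\},\\
  [t_1-2\tau,t_1]\times\{|\xi-y_E|\le\rho/2\}.
\end{gather*}
Take a smooth $\zeta_E$ with compact support in $O_E$ and $\zeta_E=1$ on $H_E$. Define
\begin{equation}
  u':=u+\sum_{E\text{ active}}\zeta_E(t,\xi)\{\chi\,\alpha_E(t,\xi)+\phi_E\nu_\tau\},
  \label{eq:uprime}
\end{equation}
where $\xi=x-\phi_E\ell(t)$ in the term indexed by $E$. This feedback is simple, and $\supp(u'-u)$ is contained in the union of the lanes. In particular, $u'=u$ on $\mathcal C$. On the lane of $E$, only the term indexed by $E$ in \eqref{eq:uprime} can be nonzero.

\emph{Step 4: Verification.} Let $z\in E''$ with $E$ active, and let $\tilde\xi$ solve
\begin{align*}
  \tilde\xi(t)=z&+\int_{t_0}^t\{A\tilde\xi+\chi B\alpha_E(s,\tilde\xi)\}\,ds\\
  &+B_1(w(t)-w(t_0))-\phi_Er(t).
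\end{align*}
By the definition of $r$, the process $\tilde\xi+\phi_E\ell$ is the $u'$-trajectory from $z$ for as long as the graph of $\tilde\xi$ stays in $H_E$. By Gronwall's inequality, $\sup_t|\tilde\xi-\xi_E|\to0$ in probability as $\tau\to0$. By tightness, so do the oscillations of $\xi_E$ over the two end intervals of length $2\tau$. Both limits are uniform in $z$. In view of \eqref{eq:focus} and the choice of $R$, the graph of $\tilde\xi$ stays in $H_E$ with probability at least $1-2\eta/3-o(1)$. As $\ell(t_1)=0$, this proves (A) for small $\tau$.

Now let $z\in E''$ with $E$ passive. By \eqref{eq:cylinders}, the choice of $R$, and tightness, the following holds with probability at least $1-2\eta/3-o(1)$, uniformly in $z$. The $u$-trajectory stays in $E$ during the first phase, never leaves $\{|x|<R\}$, oscillates by less than $\rho$ during the last phase, and ends outside all the cylinders. Such a trajectory meets no lane, which proves (P).
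\end{proof}

\section{The correcting induction}
\label{sec:induction}

Fix $\kappa$ as in Theorem~\ref{thm:main}. Let $p_s(x,y)$ be the uncontrolled transition density over a time $s$, which is Gaussian in $y$ with mean $e^{sA}x$ and covariance $\Gamma(s)$. Its integral is $1$ in $y$ and $e^{-s\tr A}$ in $x$. Since $\det\Gamma(s)$ is analytic and not identically zero, $\sup p_s$ grows at most polynomially in $1/s$ as $s\to0$. Also, $\Gamma(s)=O(s)$. Hence, when one argument is confined to a bounded set, both the supremum and the integral of $p_s$ over the other argument, restricted to $|x-y|\ge r$, are exponentially small in $1/s$ for each fixed $r>0$. Thus $p_s$ is an approximate identity in either variable.

If a kernel $M$ is preceded and followed by uncontrolled evolution for a time $s$, the resulting transition density is
\[
  (\mathsf S_sM)(x,y):=\iint p_s(x,z)\,M(z,dz')\,p_s(z',y)\,dz.
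\]

\begin{lemma}
\label{lem:smooth}
Let $\mathcal U$ be a bounded neighborhood of a compact set $\mathcal K\subset\R^{2n}$. Suppose that Markov kernels $M_s$ have densities $\mu_s$ with $|\mu_s/\kappa-1|\le\epsilon+o(1)$ uniformly on $\mathcal U$, as $s\to0$. Then $|\mathsf S_sM_s/\kappa-1|\le\epsilon+o(1)$ uniformly on $\mathcal K$.
\end{lemma}

\begin{proof}
The region $|z-x|\ge r$ contributes at most $(\sup p_s)\int_{|z-x|\ge r}p_s(x,z)\,dz$. The region $|z'-y|\ge r$ contributes at most $\sup_{|z'-y|\ge r}p_s(z',y)$. Both tend to zero. The remaining region lies in $\mathcal U$ if $r$ is small, and there the weight $p_s(x,z)p_s(z',y)$ has integral $1+o(1)$. Since $\kappa$ is continuous and positive, the claim follows on letting $r\to0$.
\end{proof}

For $u$ simple on $(0,T)$, let $\kappa^u$ be its transition density over $[0,T]$. As $u$ vanishes near both ends, $\kappa^u$ has the form $\mathsf S_sM$. The same representation shows that the transition density from time $s_1$ to time $T-s_2$ is jointly continuous in $(s_1,s_2,x,y)$, for small $s_1,s_2\ge0$.

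For $j\ge1$, set
\[
  \theta_j:=2^{-j},\qquad
  \epsilon_j:=\frac{\theta_j}{8}\min\Bigl\{1,\min_{\bar D_{j+1}\times\bar D_1}\kappa\Bigr\}.
\]
By Dini's theorem, there are integers $1\le L_1<L_2<\cdots$ with
\begin{equation}
  \int_{D_{L_j}}\kappa(x,y)\,dy\ge1-\epsilon_j\quad\mbox{for }x\in\bar D_{j+1}.
  \label{eq:tail}
\end{equation}
Call a simple feedback $u$ on $(0,T)$ \emph{$j$-accurate} if
\[
  |\kappa^u/\kappa-1|\le\epsilon_j\quad\mbox{on }\bar D_{j+1}\times\bar D_{L_j}.
\]
The induction has to carry more than accuracy: each correction must leave most trajectories exactly as they were.

\begin{proposition}
\label{prop:step}
There is a $1$-accurate feedback. Moreover, let $u$ be $j$-accurate, and let $\mathcal C\subset(0,T)\times\R^n$ be compact. Then there is a $(j+1)$-accurate $u'$, equal to $u$ on $\mathcal C$, such that the $u$-trajectory from any $x\in\bar D_j$ meets $\supp(u'-u)$ with probability less than $2\theta_j$.
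\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:bypass} on $(s,T-s)$ to the zero feedback, with $\theta=1$ and with $M$ the kernel of density $\kappa$. Taking $f=p_s(x,\cdot)$ and $g=p_s(\cdot,y)$ in \eqref{eq:weak}, we see that $\kappa^{u_k}\to\mathsf S_sM$ locally uniformly. By Lemma~\ref{lem:smooth}, $u_k$ is $1$-accurate if $s$ is small and then $k$ is large.

Now let $u$ be $j$-accurate, and put $L':=L_{j+1}+1$ and $\delta:=\theta_j\epsilon_{j+1}/2$. We modify $u$ twice.

\emph{Step 1: Removing the tails.} Let $\psi\le1$ be a continuous probability density supported in $D_1$. Take $s$ so small that $\mathcal C\cup\supp u$ lies in $\{t<T-2s\}$. Let $f_s(x,\cdot)$ be the density at time $T-2s$ of the $u$-trajectory from $x$, and let $d_s(x)$ be its mass outside $D_{L_j}$. As $s\to0$, $f_s\to\kappa^u$ locally uniformly. Hence, by \eqref{eq:tail}, $d_s\le2\epsilon_j+o(1)$ uniformly on $\bar D_{j+1}$.

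Apply Proposition~\ref{prop:bypass} on $(T-2s,T-s)$ to the zero feedback, with $L=L_j$, $\theta=0$ and $M(z,dy)=\psi(y)dy$. Add the resulting feedbacks to $u$. The map $x\mapsto f_s(x,\cdot)$ is continuous into $L^1$ by Scheff\'e's lemma. So the new transition densities converge, locally uniformly as $k\to\infty$, to
\begin{align*}
  \kappa_s(x,y)={}&\int_{D_{L_j}}f_s(x,z)\,p_{2s}(z,y)\,dz\\
  &+d_s(x)\int\psi(z)\,p_s(z,y)\,dz.
\end{align*}
As $s\to0$, the mass of $\kappa_s(x,\cdot)$ in $D_{L'}$ tends to $1$ uniformly in $x$, since $L'>L_j$. Also, uniformly on $\bar D_{j+1}\times\bar D_{L'}$,
\[
  \kappa_s\le(1+\epsilon_j)\kappa+2\epsilon_j\psi+o(1)\le(1+\theta_j/2)\kappa+o(1).
\]
Taking $s$ small and then $k$ large, we obtain a simple $\tilde u$, equal to $u$ on $\mathcal C$, such that for all $x\in\bar D_{j+1}$,
\begin{subequations}
\label{eq:tilde}
\begin{gather}
  \kappa^{\tilde u}(x,y)\le(1+\theta_j)\kappa(x,y)\quad\mbox{for }y\in D_{L'},\\
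  \int_{D_{L'}}\kappa^{\tilde u}(x,y)\,dy\ge1-\delta.
\end{gather}
\end{subequations}
By \eqref{eq:touch} and the bound on $d_s$, we can also ensure that the $u$-trajectory from any such $x$ meets $\supp(\tilde u-u)$ with probability less than $\theta_j/2$.

\emph{Step 2: Supplying the deficit.} Let $\vartheta=\theta_j$ on $D_{j+1}$ and $\vartheta=1$ elsewhere, and set
\[
  q(x,y):=\kappa(x,y)-(1-\vartheta(x))\,\kappa^{\tilde u}(x,y)\,\mathbf 1_{D_{L'}}(y).
\]
By \eqref{eq:tilde}, $0<q\le\kappa$ and $\vartheta\le\int q\,dy\le\vartheta+\delta$. Let $M$ be the Markov kernel with density $\mu:=q/\!\int q\,dy$. Then $0\le q-\vartheta\mu\le(\delta/\theta_j)\kappa$, and so
\begin{equation}
  \bigl|(1-\vartheta)\kappa^{\tilde u}+\vartheta\mu-\kappa\bigr|\le\tfrac12\epsilon_{j+1}\kappa
  \quad\mbox{on }\R^n\times D_{L'}.
  \label{eq:mixture}
\end{equation}

Take a new $s$, so small that $\mathcal C\cup\supp\tilde u\subset(s,T-s)\times\R^n$. Apply Proposition~\ref{prop:bypass} to $\tilde u$ on this interval, with the above $\vartheta$, $M$ and $\mathcal C$. The transition densities over $[0,T]$ converge, locally uniformly as $k\to\infty$, to $\mathsf S_sM_s$. Here $M_s$ has density $(1-\vartheta)\tilde\kappa_s+\vartheta\mu$, and $\tilde\kappa_s$ is the transition density of $\tilde u$ from $s$ to $T-s$. As $s\to0$, $\tilde\kappa_s\to\kappa^{\tilde u}$ locally uniformly. Therefore \eqref{eq:mixture} and Lemma~\ref{lem:smooth}, with $\mathcal U=D_{j+3}\times D_{L'}$, give
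\[
  |\mathsf S_sM_s/\kappa-1|\le\tfrac12\epsilon_{j+1}+o(1)\quad\mbox{on }\bar D_{j+2}\times\bar D_{L_{j+1}}.
\]
Furthermore, $\int p_s(x,z)\vartheta(z)\,dz\to\theta_j$ uniformly on $\bar D_j$. Taking $s$ small and then $k$ large, we obtain a $(j+1)$-accurate $u'$, equal to $u$ on $\mathcal C$. By \eqref{eq:touch}, we can ensure that the $\tilde u$-trajectory from any $x\in\bar D_j$ meets $\supp(u'-\tilde u)$ with probability less than $3\theta_j/2$.

If the $u$-trajectory meets $\supp(u'-u)$, then either it meets $\supp(\tilde u-u)$, or it coincides with the $\tilde u$-trajectory and meets $\supp(u'-\tilde u)$. Adding the two probabilities completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to show that (i) implies (ii). We construct recursively $j$-accurate feedbacks $u_j$ and times $\sigma_j\downarrow0$, such that $u_j=0$ for $t\le\sigma_j$. Given $u_j$ and $\sigma_j$, let $u_{j+1}$ be provided by Proposition~\ref{prop:step} with
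\[
  \mathcal C=\mathcal C_j:=[\sigma_j,T-\sigma_j]\times\bar D_j,
\]
and write $\mathcal S_j:=\supp(u_{j+1}-u_j)$. Let $\pi_j(t,z)$ be the probability that the $u_j$-trajectory from $(t,z)$ meets $\mathcal S_j$. Since $\mathcal S_j$ is compact and trajectories depend continuously on $(t,z)$, the function $\pi_j$ is upper semicontinuous. It is less than $2\theta_j$ on $\{0\}\times\bar D_j$. We may thus choose $\sigma_{j+1}<\sigma_j/2$ so that $u_{j+1}=0$ for $t\le\sigma_{j+1}$ and
\begin{equation}
  \pi_j<2^{1-j}\quad\mbox{on }[0,\sigma_{j+1}]\times\bar D_j.
  \label{eq:summable}
\end{equation}
The sets $\mathcal C_j$ increase, and their interiors exhaust $(0,T)\times\R^n$. Hence $u:=\lim u_j$ is smooth there, and $u=u_j$ on $\mathcal C_j$.

\emph{Existence and terminal law.} Fix $x$, and let $X_j$ be the $u_j$-trajectory from $(0,x)$, all driven by the same $w$. By \eqref{eq:summable} and the Borel--Cantelli lemma, there is almost surely an index $J$ such that $X_j$ does not meet $\mathcal S_j$ for any $j\ge J$. Then $X_j=X_J$ for all $j\ge J$, and $u=u_J$ along this path. Thus $X:=\lim X_j$, which is adapted to $w$, is a strong solution under $u$. Its input is continuous and vanishes near $0$ and $T$, and so it is bounded. Since $\kappa^{u_j}(x,\cdot)\to\kappa(x,\cdot)$ pointwise, Scheff\'e's lemma shows that $X(T)$ has density $\kappa(x,\cdot)$.

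\emph{Uniqueness.} Let $\bar X$ be any solution from $x$, adapted to a filtration for which $w$ is a Wiener process. Let $Y_j$ be the uncontrolled trajectory on $[\sigma_{j+1},\sigma_j]$ that starts from $\bar X(\sigma_{j+1})$. On this interval it is a $u_j$-trajectory. Conditioning on the past at time $\sigma_{j+1}$ and using \eqref{eq:summable}, we get
\[
  \Pr\bigl(\bar X(\sigma_{j+1})\in\bar D_j\mbox{ and }Y_j\mbox{ meets }\mathcal S_j\bigr)\le2^{1-j}.
\]
The path of $\bar X$ is bounded. So, almost surely, for all large $j$ it stays in $D_j$ and $Y_j$ does not meet $\mathcal S_j$. For such $j$, both $\bar X$ and $Y_j$ are $u_{j+1}$-trajectories on $[\sigma_{j+1},\sigma_j]$, and hence they coincide there. By continuity at $0$, it follows that $\bar X$ equals the uncontrolled trajectory from $x$ on a random initial interval. Any two solutions therefore meet at a positive time, and so coincide on $[0,T]$.
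\end{proof}

\begin{remark}
Starting from any $x\in\bar D_j$, the closed loop follows the trajectory of the compactly supported feedback $u_j$ with probability at least $1-2^{2-j}$. Thus, although $u$ contains infinitely many corrections, almost every particle encounters only finitely many of them. For the original system, the constant linear feedback of Lemma~\ref{lem:prior} is added to $u$, and the input remains continuous on $[0,T]$ along almost every path.
\end{remark}

\section{Conclusion}

For a controllable linear system with nonzero noise, smooth linear gains assign the state-transition matrix in $\GLp$ and the noise covariance in $\Spp$ independently. When $n\ge2$, nonlinear feedback on the current state assigns every positive continuous transition density, regardless of how the control and noise channels are placed. Both results build on the two controllability theorems brought together in \cite{Addendum}. We have not determined which non-Gaussian kernels can be attained with finite expected energy when the channels differ, nor exactly which discontinuous kernels can be attained with a single input.

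\end{document}
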